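\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\pw{\operatorname{pw}}
\def\tr{\operatorname{tr}}
\def\Lip{\operatorname{Lip}}
\def\diag{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{convention}[theorem]{Convention}

\begin{document}
\title{Gaussian elimination for sparse flexible systems of unlimited size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a flexible system the errors of linear equations are modelled by neutrices, i.e. convex groups of nonstandard real numbers. We consider systems of unlimited size on a graph, with a limited number of unknowns per vertex and per inclusion. The errors of the coefficients are real multiples of the limited numbers, and those of the right-hand side are real multiples of one non-trivial neutrix $N$. We prove that all such systems on a given graph can be reduced without loss to row-echelon form, and solved in closed form when consistent, if and only if multiplication by the pathwidth of the graph maps $N$ into itself. Nothing is assumed about rank or conditioning. Given a path decomposition of limited width, a modified row operation carries out the reduction in linear time. In standard terms, every matrix of bandwidth $k$ can be brought to row-echelon form by a transformation with condition number $O(k^2)$ in any prescribed $\ell_p$-norm, whatever its size. With two types of neutrices a closed form may fail to exist, even on a path.
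\end{abstract}

\section{Introduction}

A \emph{neutrix} is a convex additive group of nonstandard real numbers, such as the set $\pounds$ of limited numbers or the set $\oslash$ of infinitesimals. Neutrices play the role of the symbols $O(\cdot)$ and $o(\cdot)$. Adding neutrices to the data of a linear system gives a \emph{flexible system}. Following work on Cramer's rule \cite{Jus}, the parameter method \cite{Par} and Gauss-Jordan elimination \cite{GJ}, Tran and Van den Berg \cite{TB} showed that Gaussian elimination solves every flexible system of standard size. The solution, if non-empty, has a closed form: a real vector plus a direct sum of scalar neutrices.

In these results, as in the underlying decomposition theorem \cite{Berg}, the number of unknowns is standard. This leaves out the accumulation of errors over a long computation. A neutrix absorbs a limited number of errors of its own size, but in general not an unlimited number. Discretized differential equations, long recurrences and large networks all lead to systems of unlimited size. For these it may happen that each elimination step preserves the solution, while the elimination as a whole does not (Example \ref{ex}).

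We determine the sparsity patterns for which the theory extends to unlimited size. The pattern is a graph $\Gamma$. Each vertex carries a limited number of unknowns, and each inclusion contains a limited number of unknowns, at equal or adjacent vertices. The errors at the right-hand side have the form $w_iN$ for a fixed neutrix $N\neq\{0\},\R$, and those of the coefficients have the form $\eta_{ij}\pounds$. The real factors $w_i,\eta_{ij}\geq0$ are arbitrary, so there may be an unlimited number of orders of magnitude, as well as exact equations. The Main Theorem states that the condition $\pw(\Gamma)N\subseteq N$, where $\pw$ denotes pathwidth, is equivalent to each of the following properties, required of all these systems on $\Gamma$: reduction without loss to row-echelon form, solution in closed form, and existence of a particular solution depending linearly on the right-hand side. For $N=\pounds$ and $N=\oslash$ the condition says that the pathwidth is limited. The restriction to one type of neutrix cannot simply be dropped, for we exhibit a system on a path, involving both $\pounds$ and $\oslash$, whose solution has no closed form.

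The positive part rests on results of ordinary linear algebra, valid in particular for every real matrix of bandwidth $k$. The size of the matrix does not enter the bounds. Firstly, we replace the Gaussian row operation by a \emph{balanced} operation, under which errors accumulate neither forwards nor backwards. It gives a row-echelon form in linear time, through a transformation with condition number at most $9^k$ in the maximum norm. Secondly, a fixed point argument gives a transformation with condition number at most $(2k+3)^2$, in any prescribed $\ell_p$-norm. This polynomial bound is needed to get the exact criterion for every $N$. Thirdly, weighted least squares with one fixed set of weights solves the $\ell_p$-approximation problem within a factor $2k+2$ for all right-hand sides. For $p=\infty$ the order $k$ is best possible among all linear methods, over the class of matrices of width $k$ defined below.

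Elimination along a narrow front is classical \cite{Irons}, \cite{GK}, and its cost in terms of pathwidth is studied in \cite{Fomin}. For band matrices the growth of the entries under partial pivoting is bounded in terms of the bandwidth \cite{Bohte}. This does not bound the product of all row operations, which is what matters here. For general matrices the known $\ell_p$-well-conditioned bases lose a power of the number of unknowns \cite{Das}. Bounds independent of the size are known for related special structures, notably Shadrin's theorem on spline projections \cite{Shadrin} and the embedding of graphs of bounded pathwidth into random trees by Lee and Sidiropoulos \cite{LS}. We are not aware of earlier bounds of the above kind for band matrices with arbitrary entries.

Several of our tools have precedents. The low rank of the off-diagonal blocks of orthogonal factors is familiar from time-varying systems \cite{DV}. Lemma \ref{lemabs} is a time-varying version of the bound of an impulse response by the nuclear norm of its Hankel operator \cite{GCP}. In rank one it is a weighted Hardy inequality \cite{Muck}. For incidence matrices of graphs, the entrywise absolute value of the orthogonal projection was bounded in \cite{SRS}, by a power of the logarithm of the size. Such bounds were turned into linear routing schemes by changing weights in \cite{GHRSS}, and with a single set of weights in \cite{Single}. Section \ref{secweights} follows this strategy. One of our two obstructions, the span of alternate levels of the Haar system, was used by Dilworth, Kutzarova and Ostrovskii in their study of diamond graphs \cite{DKO}.

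Section \ref{secprel} contains the definitions. In Section \ref{secmain} we state the Main Theorem and its quantitative counterpart, and work out an example. The balanced elimination is the subject of Section \ref{secbal}, the polynomial bounds are proved in Section \ref{secweights}, and the obstructions are constructed in Section \ref{secobs}. These results are combined in Section \ref{secproof}. Section \ref{sectwo} treats two types of neutrices.

\section{Preliminaries}\label{secprel}

\subsection{Neutrices in unlimited dimension}

We work in the nonstandard set theory $HST$ \cite{KR}, and refer to \cite{DB} for the calculus of neutrices and external numbers.

\begin{convention}
Real vectors, matrices, linear spaces, graphs and finite families of vectors are internal. Their sizes may be unlimited. Throughout, $N$ is a scalar neutrix different from $\{0\}$ and $\R$. We write $\|\cdot\|_p$ for the $\ell_p$-norm and the corresponding operator norm, and $|M|$ for the matrix of absolute values of the entries of $M$.
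\end{convention}

The set $N:N=\{c\in\R\mid cN\subseteq N\}$ is a convex subring of $\R$ containing $\pounds$. The numbers outside it are the \emph{exploders} of $N$. For $w\in\R^m$ with non-negative components we put
\[
wN=\{y\in\R^m\mid y_i\in w_iN\text{ for all }i\},\qquad
S(w)=\{y\in\R^m\mid y_i=0\text{ if }w_i=0\}.
\]
The maximum of an internal finite set is attained. So for $w\in\{0,1\}^m$
\begin{equation}\label{wN}
wN=\{y\in S(w)\mid \|y\|_\infty\in N\}.
\end{equation}

\begin{lemma}\label{lemnorm}
A linear map $\Phi$ between finite-dimensional normed spaces sends all vectors with norm in $N$ to vectors with norm in $N$ if and only if $\|\Phi\|\in N:N$.
\end{lemma}
\begin{proof}
Sufficiency follows from $\|\Phi x\|\leq\|\Phi\|\|x\|$ and convexity. For necessity, apply $\Phi$ to $tx$, where $t\in N$ and $x$ is a unit vector at which $\|\Phi\|$ is attained.
\end{proof}

\begin{definition}
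Let $g_1,\dots,g_q\in\R^n$ be linearly independent, and let $C_1,\dots,C_q$ be any family of scalar neutrices, $\{0\}$ and $\R$ included. We denote by $\bigoplus_l C_lg_l$ the set of all sums $\sum_l t_lg_l$, where $t\in\R^q$ and $t_l\in C_l$ for all $l$. A set $\xi\subseteq\R^n$ has a \emph{closed form} if $\xi=x^0+\bigoplus_lC_lg_l$ for some $x^0\in\R^n$ and some such families.
\end{definition}

If $\xi$ has a closed form and $0\in\xi$, then we may take $x^0=0$, and by linear independence
\begin{equation}\label{Cl}
C_l=\{t\in\R\mid tg_l\in\xi\}.
\end{equation}

\subsection{Width of graphs and matrices}

A \emph{path decomposition} of a finite graph $\Gamma$ is a sequence of sets of vertices, called bags, such that the bags containing a given vertex form a non-empty interval of the sequence, and the two ends of each edge lie in a common bag. Its width is the largest size of a bag minus one. The \emph{pathwidth} $\pw(\Gamma)$ is the least width of a path decomposition. A graph $\Gamma'$ is a \emph{minor} of $\Gamma$ if its vertices can be represented by disjoint connected sets of vertices of $\Gamma$, called branch sets, such that the sets representing adjacent vertices are joined by an edge.

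\begin{definition}
Let $P$ be a real $m\times n$ matrix. A column is \emph{active} at row $i$ if it has a non-zero entry in some row $i'\leq i$ and in some row $i''\geq i$. The \emph{width} of $P$ is the largest number of columns active at one row. Let $r_j$ be the last row in which column $j$ is non-zero, with $r_j=0$ for a zero column. We call $P$ \emph{ordered} if $r_1\leq\dots\leq r_n$.
\end{definition}

A matrix of bandwidth $k$, i.e. with its non-zero entries on $k$ consecutive diagonals, has width at most $k$. Any matrix becomes ordered by renumbering the unknowns, which does not change the width. As in \cite{TB}, such a renumbering is allowed when we speak of reduction to row-echelon form. We do not require pivots to be equal to $1$.

\begin{definition}
Let $w\in\{0,1\}^m$. Row $i$ is \emph{exact} if $w_i=0$ and \emph{inexact} if $w_i=1$. An \emph{elimination matrix} for $(P,w)$ is a non-singular $m\times m$ matrix $T$ such that $TP$ is in row-echelon form and $TS(w)=S(w')$ for some $w'\in\{0,1\}^m$. Its \emph{condition number} is
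\[
\kappa_p(T)=\big\|T|_{S(w)}\big\|_p\,\big\|T^{-1}|_{S(w')}\big\|_p .
\]
\end{definition}

If all rows are inexact, this is the usual number $\|T\|_p\|T^{-1}\|_p$.

\subsection{Flexible systems on a graph}

\begin{definition}
A \emph{flexible system of type $N$} is a system of inclusions
\begin{equation}\label{sys}
\sum_j(a_{ij}+\eta_{ij}\pounds)x_j\subseteq b_i+w_iN,
\end{equation}
where $(a_{ij})$, $(\eta_{ij})$, $(b_i)$ and $(w_i)$ are internal real arrays with $\eta_{ij},w_i\geq0$. Its \emph{solution} is the set of real vectors $x$ satisfying all inclusions, and it is \emph{consistent} if this set is non-empty. The unknown $x_j$ \emph{occurs} in row $i$ if $a_{ij}\neq0$ or $\eta_{ij}\neq0$.

The system is \emph{on} the graph $\Gamma$ if each unknown is assigned to a vertex in such a way that, for some standard $d\geq1$, each vertex carries at most $d$ unknowns, at most $d$ unknowns occur in each row, and any two unknowns occurring in the same row are at equal or adjacent vertices.
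\end{definition}

We only consider systems on a graph, so each sum in \eqref{sys} has a standard number of non-zero terms. As in \cite[Theorem 5.1]{TB}, the errors of the coefficients can be moved to the right-hand side. Because $\pounds N=N$, inclusion \eqref{sys} holds if and only if $\sum_ja_{ij}x_j\in b_i+w_iN$ and $\eta_{ij}x_j\in w_iN$ for all $j$. For fixed $j$ the latter conditions are void if all $\eta_{ij}$ vanish. Otherwise they amount to the single inclusion
\[
x_j\in f_jN,\qquad f_j=\min\{w_i/\eta_{ij}\mid\eta_{ij}>0\}.
\]
Appending these inclusions, and extending $b$ and $w$ accordingly, we get an equivalent system
\[
Px\in b+wN
\]
with a real matrix $P$, say of size $m\times n$. It is called the \emph{integrated system}, and it is again of type $N$ on $\Gamma$.

\begin{lemma}\label{lemorder}
Given a path decomposition of $\Gamma$ of width $h$, the rows of the integrated system can be arranged so that $P$ has width at most $d(h+1)$.
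\end{lemma}
\begin{proof}
The vertices involved in one row are pairwise adjacent. Their intervals of bags intersect pairwise, hence have a bag in common. Assign such a bag to each row, and sort the rows accordingly. If a column is active at row $i$, the interval property implies that its vertex lies in the bag of row $i$.
\end{proof}

\section{Main Theorem, quantitative form}\label{secmain}

\begin{theorem}[Main Theorem]\label{main}
Let $\Gamma$ be a finite graph, possibly of unlimited size, and let $N\neq\{0\},\R$ be a neutrix. The following are equivalent.
\begin{enumerate}
\item\label{m1} $\pw(\Gamma)N\subseteq N$.
\item\label{m2} For every flexible system of type $N$ on $\Gamma$, with integrated system $Px\in b+wN$, there exist a numbering of the unknowns, a non-singular real matrix $T$ and $w'\in\{0,1\}^m$, all independent of $b$, such that $TP$ is in row-echelon form and $T(wN)=w'N$.
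\item\label{m3} The solution of every consistent flexible system of type $N$ on $\Gamma$ has a closed form.
\item\label{m4} For all $P$ and $w$ as in Part \ref{m2} there exists a real matrix $G$ such that $Gb$ satisfies $Px\in b+wN$, for every $b$ for which this system is consistent.
\end{enumerate}
If they hold, let $Q=TP$ have rank $r$, put $c=Tb$, and choose $g_1,\dots,g_r$ such that $Qg_i$ is the $i^{th}$ unit vector. Then the system is consistent if and only if $c_i\in w_i'N$ for all $i>r$, and in that case its solution is
\begin{equation}\label{sol}
\xi=\sum_{i=1}^rc_ig_i+\Big(\bigoplus_{i=1}^r(w_i'N)g_i\Big)\oplus\ker P.
\end{equation}
If a path decomposition of $\Gamma$ of limited width is given, then $Q$, $c$ and $w'$ can be computed with a limited number of arithmetic operations and comparisons per row.
\end{theorem}

For $N=\pounds$ and $N=\oslash$ we have $N:N=\pounds$. So Part \ref{m1} holds for band systems of limited bandwidth, and fails for square grids and complete binary trees of unlimited size. If $\varepsilon>0$ is infinitesimal and $N$ consists of the numbers smaller in absolute value than all standard powers of $\varepsilon$, Part \ref{m1} says that $\pw(\Gamma)$ is bounded by a standard power of $1/\varepsilon$.

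The theorem concerns all systems on $\Gamma$ together; a particular system on a graph of large pathwidth may well have a closed form. Also, $Q$ need not be in the reduced, increasing row-echelon form of \cite{TB}. Instead its rows are scaled so that all non-zero neutrices at the right-hand side are equal.

The next theorem is internal, and may be read without nonstandard analysis.

\begin{theorem}\label{quant}
Let $P$ be an ordered real $m\times n$ matrix of width at most $k$, where $k\geq1$. Let $w\in\{0,1\}^m$ and $1\leq p\leq\infty$.
\begin{enumerate}
\item\label{q1} There is an elimination matrix $T$ for $(P,w)$ with $\|T|_{S(w)}\|_\infty\leq3^k$ and $\|T^{-1}|_{S(w')}\|_\infty\leq3^k$, such that each row of $TP$ has at most $k$ non-zero entries. It is a product of row operations which can be found and applied with $O(k^3m)$ exact arithmetic operations and comparisons.
\item\label{q2} There is an elimination matrix $T$ for $(P,w)$ with $\kappa_p(T)\leq(2k+3)^2$.
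\item\label{q3} There is a positive diagonal matrix $D$ such that for every $b\in\R^m$, every minimizer $\hat x$ of $\|D(Px-b)\|_2$ satisfies
\[
\|P\hat x-b\|_p\leq(2k+2)\min_x\|Px-b\|_p.
\]
\item\label{q4} For every $k\geq1$ there is a matrix $P$ of width $k$ with the following properties. If all rows are inexact, every elimination matrix has $\kappa_\infty(T)\geq2k/3$, whatever the numbering of the unknowns. If a matrix $G$ satisfies $\|PGb-b\|_\infty\leq K\min_x\|Px-b\|_\infty$ for all $b$, then $K\geq2k/3-1$.
\end{enumerate}
\end{theorem}

Parts \ref{q2} and \ref{q3} are existence statements. For $p=\infty$ the order of the constant in Part \ref{q3} is optimal, while in Part \ref{q2} we leave a gap between $k$ and $k^2$. This gap has no effect on the Main Theorem, because $N:N$ is a ring.

\begin{example}\label{ex}
Let $n$ be unlimited, put $x_0=x_{n+1}=0$, and consider
\begin{equation}\label{exsys}
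y_i\equiv x_{i+1}-x_i\in\pounds\qquad(0\leq i\leq n).
\end{equation}
Ordinary elimination adds the row $x_1\in\pounds$ to the next one, giving $x_2\in\pounds$, and so on. Each step is of the kind justified in \cite[Lemma 5.3]{TB}. Yet the final system, $x_i\in\pounds$ for all $i$, is not equivalent to \eqref{exsys}, which is satisfied by $x_i=\min(i,n+1-i)$. Nor can we obtain a square system by omitting a row, since all the other increments could then be equal to $1$, and the omitted one to $-n$.

Instead, start from $s_1=y_0=x_1$, and for $1\leq i\leq n$ replace the rows $s_i,y_i$ by
\[
s_{i+1}=(1-\delta_i)s_i+\delta_iy_i,\qquad z_i=y_i-2s_i,
\]
where $\delta_i=1/(i+1)$ is chosen to eliminate $x_i$ from $s_{i+1}$. Then $s_i=x_i/i$, and $s_{n+1}$ is a zero row. Each $s_{i+1}$ is a convex combination of $s_i$ and $y_i$, so $\|z\|_\infty\leq3\|y\|_\infty$. Due to the factor $2$, the same happens backwards:
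\[
s_i=\frac{s_{i+1}-\delta_iz_i}{1+\delta_i}
\]
is a convex combination of $s_{i+1}$ and $-z_i$, so $\|y\|_\infty\leq3\|z\|_\infty$. Hence \eqref{exsys} is equivalent to the triangular system
\[
(1+2/i)x_i-x_{i+1}\in\pounds\qquad(1\leq i\leq n).
\]
Back substitution gives the solution in closed form:
\[
x_i=\sum_{l=i}^n\frac{i(i+1)}{(l+1)(l+2)}\,t_l,\qquad t_1,\dots,t_n\in\pounds.
\]
\end{example}

\section{Balanced elimination}\label{secbal}

All arguments in Sections \ref{secbal}--\ref{secobs} are internal.

\subsection{Balanced row operations}

\begin{definition}
A non-singular real $2\times2$ matrix $\Theta$ is \emph{balanced} if, both in $\Theta$ and in $\Theta^{-1}$, the first row has $\ell_1$-norm at most $1$ and the second row has $\ell_1$-norm at most $3$.
\end{definition}

\begin{lemma}\label{lembal}
Every non-zero vector $(\alpha,\beta)$ is proportional to the first row of some balanced matrix, and to the second row of some balanced matrix.
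\end{lemma}
\begin{proof}
For $0\leq\delta\leq1$ the matrices
\[
\Theta_\delta=\begin{pmatrix}1-\delta&\delta\\-2&1\end{pmatrix},\qquad
\Theta_\delta^{-1}=\frac1{1+\delta}\begin{pmatrix}1&-\delta\\2&1-\delta\end{pmatrix}
\]
are balanced, and they remain so if the sign of a column is changed. The first rows $(1-\delta,\pm\delta)$ give all directions. The second rows proportional to $(2,\pm(1-\delta))$ give the directions with $|\alpha|\geq2|\beta|$. The remaining directions are given by the second rows of the balanced matrices $\left(\begin{smallmatrix}1&0\\a&1\end{smallmatrix}\right)$ with $|a|<2$.
\end{proof}

\subsection{The elimination procedure}

\begin{proof}[Proof of Theorem \ref{quant}.\ref{q1}]
We use $k$ registers, each of which is empty or stores one inexact row, and a list of linearly independent exact rows. Initially nothing is stored. In a \emph{pass}, a travelling inexact row visits registers in increasing order, and is then written to the output. At a visit the stored row $s$ and the travelling row $y$ may be replaced by
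\[
\begin{pmatrix}s'\\y'\end{pmatrix}=\Theta\begin{pmatrix}s\\y\end{pmatrix},
\]
with $\Theta$ balanced. Then $s'$ stays in the register and $y'$ travels on.

There are $m$ stages. During stage $i$ all stored rows will vanish outside the columns active at row $i$. In particular the list has at most $k$ members. Stage $i$ has two steps.

\emph{Step 1: row $i$ enters.} If it is exact and independent of the list, we append it to the list. If it is exact and dependent on the list, we subtract a combination of the listed rows and output an exact zero row. If it is inexact and some register is empty, we store it there.

In the remaining case, row $i$, which we call $y$, and the stored inexact rows $s_1,\dots,s_k$ are supported in a common set of at most $k$ columns. So there is a non-trivial relation $\mu y+\sum_l\lambda_ls_l=0$. We let $y$ make a pass, maintaining on arrival at register $l$ a non-trivial relation
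\[
\mu y+\lambda_ls_l+\dots+\lambda_ks_k=0.
\]
If $(\lambda_l,\mu)=(0,0)$, nothing is done at register $l$. Otherwise we use a balanced matrix with second row proportional to $(\lambda_l,\mu)$. Then $\lambda_ls_l+\mu y=\mu'y'$ with $\mu'\neq0$, which gives the next relation. After register $k$ the relation says that the travelling row is zero. So an inexact zero row is output.

\emph{Step 2: the columns $j$ with $r_j=i$ are cleared, in increasing order.} If some listed row has a non-zero entry in column $j$, we remove it from the list, subtract multiples of it from all other stored rows to clear column $j$, and output it as an exact row. The list remains independent.

Otherwise we take the row $y$ out of the first register having a non-zero entry in column $j$; if there is no such register, nothing needs to be done. The row $y$ makes a pass through the subsequent non-empty registers. At a stored row $s$ we use a balanced matrix with first row proportional to $(y_j,-s_j)$, where the index refers to column $j$. Then $s'_j=0$, and $y'_j\neq0$ because the matrix is non-singular. Again column $j$ is cleared from all stored rows.

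A column active at row $i$ with $r_j>i$ is also active at row $i+1$, so the condition on the stored rows is maintained. After stage $m$ all stored rows are zero, hence the list is empty, and we output the contents of the registers.

A cleared column stays zero in the stored rows, and is zero in all rows which have yet to enter. So a row output while clearing column $j$ has its first non-zero entry in column $j$. It has at most $k$ non-zero entries. Moving the zero rows to the bottom, we obtain a row-echelon form $TP$, where $T$ is the product of all operations performed. Each stage costs $O(k^3)$ operations.

Let $w'$ indicate the inexact output rows. To estimate $T$, we apply the same operations to a vector $v\in S(w)$, so that each row carries one number. Exact rows always carry $0$, and subtracting their multiples has no effect. So $TS(w)\subseteq S(w')$. Equality holds because the number of inexact rows is preserved.

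Assume $\|v\|_\infty\leq1$. We claim that the number in register $l$, and any travelling number arriving at register $l$, is at most $3^{l-1}$ in absolute value. This is true of a number which has just entered. A balanced operation at register $l$ leaves at most $3^{l-1}$ in the register, and sends on at most $3^l$. A number taken out of a register satisfies the bounds of the later registers. The claim follows by induction on the operations, and $\|Tv\|_\infty\leq3^k$.

Now assume $\|Tv\|_\infty\leq1$, and undo the operations in reverse order. We claim that the number in register $l$, and any travelling number returning to register $l$, is at most $3^{k-l}$ in absolute value. This is true of numbers coming from the output. Undoing a balanced operation at register $l$ leaves at most $3^{k-l}$ in the register, and sends back at most $3^{k-(l-1)}$. A travelling number put back into its register of origin satisfies the bound of that register. The claim follows, and $\|v\|_\infty\leq3^k$.
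\end{proof}

\section{Weighted orthogonalization}\label{secweights}

For any positive weights on the rows, orthogonalization gives an elimination which is perfectly conditioned in the weighted Euclidean norm. We show that taking absolute values of its entries costs only a factor $O(k)$. A suitable choice of the weights then converts this into a bound in the unweighted $\ell_p$-norm.

\subsection{Three lemmas on non-negative matrices}

The \emph{nuclear norm} of a matrix is the sum of its singular values.

\begin{lemma}\label{lemabs}
Let $M$ be a real $q\times m$ matrix and let $0\leq\tau_1\leq\dots\leq\tau_q\leq m$ be integers such that $M_{\rho i}=0$ for $i>\tau_\rho$. Let $M^{(\rho)}$ be the submatrix with rows $\rho,\dots,q$ and columns $1,\dots,\tau_\rho$. If every $M^{(\rho)}$ has nuclear norm at most $\nu$, then $\big\||M|\big\|_2\leq2\nu$.
\end{lemma}
\begin{proof}
It suffices to show that $y^T|M|x\leq2\nu$ for Euclidean unit vectors $x,y$ with positive components. Divide $[0,1)$ into consecutive intervals $I_1,\dots,I_m$ of lengths $x_i^2$, and also into consecutive intervals $J_1,\dots,J_q$ of lengths $y_\rho^2$. Put $f(s,t)=M_{\rho i}/(y_\rho x_i)$ on $J_\rho\times I_i$, and $f=0$ outside the unit square. Then
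\begin{equation}\label{int}
y^T|M|x=\iint|f(s,t)|\,ds\,dt=\int_0^2\int_0^1|f(s,c-s)|\,ds\,dc.
\end{equation}
Fix $c$ such that $f$ does not vanish identically on the line $s+t=c$. Let $\rho$ be minimal such that $f(s_0,c-s_0)\neq0$ for some $s_0\in J_\rho$. Every point $(s,t)$ of the line with $f(s,t)\neq0$ then corresponds to an entry of $M^{(\rho)}$. Indeed, its row index is at least $\rho$. If this index equals $\rho$, its column index is at most $\tau_\rho$ by hypothesis. If it is larger, then $s>s_0$, so $t<c-s_0$, and again the column index is at most $\tau_\rho$.

Let $M^{(\rho)}=\sum_h\sigma_hu_hv_h^T$ be a singular value decomposition, with the vectors extended by zeros. Let $\varphi_h$ be equal to $(u_h)_{\rho'}/y_{\rho'}$ on each $J_{\rho'}$, and let $\psi_h$ be equal to $(v_h)_i/x_i$ on each $I_i$, both being zero elsewhere. These functions have norm $1$ in $L^2(\R)$, and
\[
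|f(s,c-s)|\leq\sum_h\sigma_h|\varphi_h(s)||\psi_h(c-s)|.
\]
By the Cauchy-Schwarz inequality the inner integral in \eqref{int} is at most $\sum_h\sigma_h\leq\nu$.
\end{proof}

\begin{lemma}\label{lemfix}
Let $M(u)$ be a non-negative $m\times m$ matrix depending continuously on $u\in(0,\infty)^m$, with $\|M(u)\|_2\leq K$ for all $u$. Let $K'>K$. Then there exists $u\in(0,\infty)^m$ such that $M(u)u\leq K'u$ componentwise.
\end{lemma}
\begin{proof}
Put $\gamma_i(u)=(M(u)u)_i/u_i\geq0$, and choose $0<\epsilon<1$ with $m\epsilon^2K<K'-K$. Consider the map of $[\epsilon,1]^m$ into itself which replaces each $u_i$ by the point of $[\epsilon,1]$ nearest to $u_i+\gamma_i(u)-K'$. By Brouwer's theorem it has a fixed point $u$. At this point $\gamma_i>K'$ implies $u_i=1$, and $\gamma_i<K'$ implies $u_i=\epsilon$. If some $\gamma_i$ exceeded $K'$, we would have
\[
0\geq u^TM(u)u-K\|u\|_2^2=\sum_iu_i^2(\gamma_i-K)\geq K'-K-m\epsilon^2K>0.\qedhere
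\]
\end{proof}

The third lemma is a form of Schur's test.

\begin{lemma}\label{lemschur}
Let $M$ be a real matrix and $u,v$ positive vectors such that $|M|u\leq\alpha v$ and $|M|^Tv\leq\beta u$. Let $1\leq p\leq\infty$, $\theta=1-2/p$, $U=\diag(u)$ and $U'=\diag(v)$. Then
\[
\|(U')^{-\theta}MU^\theta\|_p\leq\alpha^{1-1/p}\beta^{1/p}.
\]
\end{lemma}
\begin{proof}
For $p=\infty$ this is the first hypothesis. For $p<\infty$ H\"older's inequality gives, for every vector $z$,
\[
\big|(MUz)_\rho/v_\rho\big|^p\leq\alpha^{p-1}\sum_i|M_{\rho i}|u_i|z_i|^p/v_\rho.
\]
Multiply by $v_\rho^2$ and sum over $\rho$. The right-hand side becomes at most $\alpha^{p-1}\beta\sum_iu_i^2|z_i|^p$. The result follows on putting $z=U^{-2/p}x$.
\end{proof}

\subsection{Orthonormal bases adapted to the columns}

Let $P$ and $w$ be as in Theorem \ref{quant}, and write $S=S(w)$. Let $W_j$ be the span of the first $j$ columns of $P$, and put $V_j=W_j\cap S$ and $V=V_n$. For $0\leq t\leq m$ let $\pi_t$ be the map which sets all coordinates beyond $t$ to zero, and let $j(t)$ be the number of columns with $r_j\leq t$. For a positive diagonal matrix $D$ we define
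\[
S_t=\pi_tS,\qquad Z_t=S_t\cap V^\perp,\qquad F_t=DV_{j(t)}\oplus D^{-1}Z_t.
\]
The last sum is orthogonal. We have $F_t\subseteq S_t$ and $\{0\}=F_0\subseteq\dots\subseteq F_m=S$.

\begin{lemma}\label{lemcodim}
The codimension of $F_t$ in $S_t$ is at most $k$.
\end{lemma}
\begin{proof}
The map $\pi_t$ fixes the first $j(t)$ columns. Any other column which it does not annihilate is active at row $t$. So $W_{j(t)}$ has codimension at most $k$ in $\pi_tW_n$. Intersecting with $S$, we see that $V_{j(t)}$ has codimension at most $k$ in $\pi_tW_n\cap S$, a space containing $\pi_tV$. Also $Z_t$ is the orthogonal complement of $\pi_tV$ in $S_t$. Hence
\[
\dim S_t-\dim F_t=\dim\pi_tV-\dim V_{j(t)}\leq k.\qedhere
\]
\end{proof}

\begin{proposition}\label{propH}
Assume $S\neq\{0\}$. There is a matrix $H(D)$, depending continuously on $D$, whose rows form an orthonormal basis of $S$ containing a basis of each $DV_j$, and such that $\big\||H(D)|\big\|_2\leq2k+2$.
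\end{proposition}
\begin{proof}
Fix a basis of $V$ in which each $V_j$ is spanned by an initial segment, and a basis of $Z_m$ in which each $Z_t$ is spanned by an initial segment. Multiply the first by $D$ and the second by $D^{-1}$, and apply the Gram-Schmidt procedure to each. Together they give an orthonormal basis of $S$ which depends continuously on $D$. Each $F_t$ is spanned by a part of this basis, with a set of indices independent of $D$.

To a basis vector we attach the least $t$ such that it belongs to $F_t$. We list the vectors as rows of $H=H(D)$ in non-decreasing order of these numbers $\tau_\rho$. Since $F_t\subseteq S_t$, we have $H_{\rho i}=0$ for $i>\tau_\rho$.

Let $t=\tau_\rho$. The rows with index at least $\rho$ lie in $S$ and are orthogonal to $F_{t-1}$. By Lemma \ref{lemcodim} the latter space has codimension at most $k+1$ in $S_t$. So $H^{(\rho)}$ has rank at most $k+1$. Its singular values are at most $1$, and Lemma \ref{lemabs} applies with $\nu=k+1$.
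\end{proof}

\subsection{The choice of weights}

We write $\theta=1-2/p$ and $U=\diag(u)$.

\begin{proof}[Proof of Theorem \ref{quant}.\ref{q2}]
If $S=\{0\}$, ordinary elimination suffices. Otherwise apply Lemma \ref{lemfix} to $M(u)=|H(U^\theta)|^T|H(U^\theta)|$, with $K=(2k+2)^2$ and $K'=(2k+3)^2$. For the resulting vector $u$ put $H=H(U^\theta)$, $v=|H|u$ and $U'=\diag(v)$. Then $v$ is positive and $|H|^Tv\leq K'u$. The map
\[
T_0=(U')^{-\theta}HU^\theta\colon S\to\R^{\dim S}
\]
has inverse $U^{-\theta}H^T(U')^\theta$. Lemma \ref{lemschur}, applied to $H$ and to $H^T$, gives
\[
\|T_0\|_p\leq(K')^{1/p},\qquad\|T_0^{-1}\|_p\leq(K')^{1-1/p}.
\]
The columns of $T_0^{-1}$ form a basis $\mathcal B$ of $S$ containing a basis of each $V_j$.

It remains to extend $T_0$ to $\R^m$. For each $j$ with $W_j\neq W_{j-1}$ choose a vector in $W_j\setminus W_{j-1}$, taking the element of $\mathcal B$ in $V_j\setminus V_{j-1}$ whenever $V_j\neq V_{j-1}$. The chosen vectors form a basis of $W_n$. It contains $\mathcal B\cap V$, which is a basis of $W_n\cap S$. So by adding $\mathcal B\setminus V$ we get a basis of $W_n+S$, which we complete to a basis of $\R^m$. Let $T$ map this basis, in the order described, to the unit vectors.

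For every $j$ the space $TW_j$ is spanned by the first $\dim W_j$ unit vectors. This means that $TP$ is in row-echelon form. Moreover $T$ maps $\mathcal B$ to distinct unit vectors. Hence $TS=S(w')$ for some $w'$, and $T|_S$ coincides with $T_0$ up to the position of the coordinates. We conclude that $\kappa_p(T)\leq K'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quant}.\ref{q3}]
Take all rows inexact, so that $V$ is the range of $P$. Let $\Psi=\Psi(D)$ be the orthogonal projection onto $(DV)^\perp$. It depends continuously on $D$. It annihilates $DV_{j(t)}$ and fixes $D^{-1}Z_t$, so it maps $F_t$ into $S_t$. By Lemma \ref{lemcodim} its block with rows $t+1,\dots,m$ and columns $1,\dots,t$ has rank at most $k$. This is also a block of $\Psi-\frac12I$, so its singular values are at most $\frac12$.

Apply Lemma \ref{lemabs} to the strictly lower triangular part of $\Psi$, with $\tau_\rho=\rho-1$ and $\nu=k/2$. Since $\Psi$ is symmetric with diagonal entries in $[0,1]$, we get $\big\||\Psi|\big\|_2\leq2k+1$.

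By Lemma \ref{lemfix} there is a positive $u$ with $|\Psi(U^\theta)|u\leq(2k+2)u$. Put $D=U^\theta$. By Lemma \ref{lemschur} with $v=u$ we have $\|D^{-1}\Psi D\|_p\leq2k+2$. The result follows, because for every $x$
\[
b-P\hat x=D^{-1}\Psi Db=D^{-1}\Psi D(b-Px).\qedhere
\]
\end{proof}

\section{Obstructions}\label{secobs}

\subsection{Two subspaces without small projections}

For a subspace $V\subseteq\R^M$ let $\lambda(V)$ be the infimum of $\|\Pi\|_\infty$ over all linear projections $\Pi$ of $\R^M$ onto $V$. We bound it from below by the usual trace argument.

\begin{lemma}\label{lemtrace}
Let $Y$ be an $M\times M$ matrix with $YV\subseteq V$ and entries at most $\mu>0$ in absolute value. Then $\lambda(V)\geq\tr(Y|_V)/(\mu M)$.
\end{lemma}
\begin{proof}
If $\Pi$ is a projection onto $V$, then $\Pi Y$ has its range in $V$ and agrees with $Y$ on $V$. Hence $\tr(Y|_V)=\tr(\Pi Y)=\sum_{i,j}\Pi_{ij}Y_{ji}\leq\mu M\|\Pi\|_\infty$.
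\end{proof}

Consider the complete binary tree of height $2k$, with its $M=4^k$ leaves numbered from left to right. For a vertex $v$ which is not a leaf, let $h_v\in\R^M$ be $1$ on the leaves descending from its left child, $-1$ on those descending from its right child, and $0$ elsewhere. Let $V^{\rm tree}_k$ be the span of the $h_v$ with $v$ of even depth, the root having depth $0$.

For $g$ a power of $2$, let $J$ be the Sylvester-Hadamard matrix of order $g$ divided by $\sqrt g$. Its entries are $\pm1/\sqrt g$, and $J^2=I$. Put $V^{\rm grid}_g=\{(y,Jy)\mid y\in\R^g\}\subseteq\R^{2g}$.

\begin{proposition}\label{proplow}
We have $\lambda(V_k^{\rm tree})\geq2k/3$ and $\lambda(V_g^{\rm grid})\geq\sqrt g/2$.
\end{proposition}
\begin{proof}
The $h_v$ are orthogonal to each other and to the vector $\mathbf 1$ of ones. Put
\[
Y=\sum_v(-1)^{{\rm depth}(v)}h_vh_v^T-\tfrac12\mathbf 1\mathbf 1^T.
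\]
Its diagonal entries are $-\frac12$. The entry for two distinct leaves whose last common ancestor has depth $l$ is
\[
\sum_{i=0}^{l-1}(-1)^i-(-1)^l-\tfrac12=\pm\tfrac32.
\]
For $v$ of even depth $Yh_v=\|h_v\|_2^2h_v$, and at each depth the numbers $\|h_v\|_2^2$ add up to $M$. So the trace of $Y$ on $V_k^{\rm tree}$ is $kM$, and Lemma \ref{lemtrace} gives the first bound.

For the second bound take $Y=\left(\begin{smallmatrix}0&J\\J&0\end{smallmatrix}\right)$. It is the identity on $V_g^{\rm grid}$, so its trace there is $g$, while $\mu=1/\sqrt g$ and $M=2g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quant}.\ref{q4}]
Let $P$ have as columns the $h_v$ with $v$ of even depth. The columns active at a leaf are those of its $k$ proper ancestors of even depth, so $P$ has width $k$. If $TP$ is in row-echelon form, its range is a coordinate subspace. Conjugating the coordinate projection by $T$ gives a projection onto $V_k^{\rm tree}$ of norm at most $\kappa_\infty(T)$. If $G$ is as stated, $PG$ is a projection onto $V_k^{\rm tree}$ of norm at most $K+1$. Both assertions now follow from Proposition \ref{proplow}.
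\end{proof}

\subsection{Realization on graphs of large pathwidth}

\begin{definition}\label{defreal}
Place two unknowns at each vertex of $\Gamma$. A subspace $V\subseteq\R^M$ is \emph{realized} on $\Gamma$ if there are homogeneous linear equations, each involving only the unknowns of one vertex or of two adjacent vertices, and a map $L$ selecting $M$ of the unknowns, such that $L$ maps the solution space $X$ of the equations bijectively onto $V$.
\end{definition}

We need two theorems of graph theory. By Chekuri and Chuzhoy \cite{CC}, there is an absolute integer $a\geq1$ such that for $g\geq2$ every graph without a $g\times g$ grid minor has treewidth less than $g^a$. By Groenland, Joret, Nadara and Walczak \cite[Theorem 1.1]{GJNW}, a graph of treewidth $t-1$ has pathwidth at most $th+1$ or contains a subdivision of the complete binary tree of height $h+1$. Take $h=g-1$ and note that $g^a(g-1)+1<g^{a+1}$. It follows that a graph of pathwidth at least $g^{a+1}$ has the $g\times g$ grid or the complete binary tree of height $g$ as a minor.

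\begin{proposition}\label{propreal}
Let $g\geq4$ be a power of $2$ and $\pw(\Gamma)\geq g^{a+1}$. Then some subspace $V$ with $\lambda(V)\geq\sqrt g/2$ is realized on $\Gamma$.
\end{proposition}
\begin{proof}
A subspace realized on a minor of $\Gamma$ is realized on $\Gamma$. Indeed, equate corresponding unknowns along the edges inside each branch set, and set all unknowns outside the branch sets to zero. Then place each original equation at a vertex of the relevant branch set, or on an edge joining the two relevant branch sets. So it suffices to treat the tree and the grid.

On the tree of height $g=2k$ we use unknowns $y_v,z_v$. We require $y_v=0$ at the root, and $z_v=0$ at the leaves and at the vertices of odd depth. If $v'$ and $v''$ are the left and right children of $v$, we require
\[
y_{v'}=y_v+z_v,\qquad y_{v''}=y_v-z_v.
\]
The remaining $z_v$ are free and determine the solution, and the values of $y$ at the leaves form the vector $\sum_vz_vh_v$. So $V_k^{\rm tree}$ is realized, and $\lambda(V_k^{\rm tree})\geq g/3\geq\sqrt g/2$.

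On the grid we use unknowns $y_{ij},z_{ij}$ and the equations
\[
y_{i+1,j}=y_{ij},\qquad z_{i1}=J_{i1}y_{i1},\qquad z_{i,j+1}=z_{ij}+J_{i,j+1}y_{i,j+1}.
\]
The vector $y=(y_{11},\dots,y_{1g})^T$ is free and determines the solution, and $(z_{1g},\dots,z_{gg})^T=Jy$. So $V_g^{\rm grid}$ is realized.
\end{proof}

\section{Proof of the Main Theorem}\label{secproof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{\ref{m1} implies \ref{m2}.} Divide each row with $w_i>0$ by $w_i$, so that $w\in\{0,1\}^m$. By Lemma \ref{lemorder} we may arrange rows and unknowns so that $P$ is ordered and has width at most $k=d(\pw(\Gamma)+1)$. The scaling and the permutation of rows will be included in $T$. As $N:N$ is a ring containing $\pounds$ and $\pw(\Gamma)$, it contains $(2k+3)^2$.

Let $T$ be given by Theorem \ref{quant}.\ref{q2} with $p=\infty$. If $w=0$, there is nothing more to prove. Otherwise we multiply $T$ by a scalar to get $\|T|_{S(w)}\|_\infty=1$. Then $\|T^{-1}|_{S(w')}\|_\infty\in N:N$. By \eqref{wN} and Lemma \ref{lemnorm} we have $T(wN)=w'N$.

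If a path decomposition of limited width is given, then $k$ and $3^k$ may be taken limited. We can then use Theorem \ref{quant}.\ref{q1} instead, which proves the last assertion of the theorem.

\emph{\ref{m2} implies \ref{m3} and \ref{m4}.} The system is equivalent to $Qx\in c+w'N$. The rows with index $i>r$ read $0\in c_i+w_i'N$, so the stated condition is necessary for consistency. Every $x$ can be written uniquely as $\sum_{i\leq r}t_ig_i+x'$ with $x'\in\ker Q=\ker P$. The first $r$ rows then read $t_i\in c_i+w_i'N$. So the condition is also sufficient, and \eqref{sol} holds. Adding a basis of $\ker P$, with neutrices $\R$, we get a closed form. The particular solution $\sum_{i\leq r}(Tb)_ig_i$ is linear in $b$, which gives $G$.

\emph{Each of \ref{m3} and \ref{m4} implies \ref{m1}.} We show first that $\lambda(V)\in N:N$ for every subspace $V\neq\{0\}$ realized on $\Gamma$. With $X$ and $L$ as in Definition \ref{defreal}, consider for $b\in\R^M$ the system
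\begin{equation}\label{test}
x\in X,\qquad (Lx)_i\in b_i+N\quad(1\leq i\leq M),
\end{equation}
where $x\in X$ stands for the exact equations defining $X$. It is of type $N$ on $\Gamma$, with $d=4$.

Assume \ref{m3}. For $b=0$ the solution is $\xi=\{x\in X\mid\|Lx\|_\infty\in N\}=\bigoplus_lC_lg_l$. By \eqref{Cl} we have $C_l=\{0\}$ if $g_l\notin X$. These indices form an internal set, and we discard them. Since $N\neq\{0\}$, every vector of $X$ lies in $\xi$ after multiplication by a suitable non-zero scalar. So the remaining vectors $g_1,\dots,g_q$ form a basis of $X$. We normalize them by $\|Lg_l\|_\infty=1$, and then $C_l=N$ by \eqref{Cl}.

Hence the linear bijection $\Phi\colon\R^q\to V$ given by $\Phi t=\sum_lt_lLg_l$ maps the vectors with maximum norm in $N$ onto the vectors of $V$ with maximum norm in $N$. By Lemma \ref{lemnorm} both $\|\Phi\|_\infty$ and $\|\Phi^{-1}\|_\infty$ belong to $N:N$. Applying the Hahn-Banach theorem to each coordinate, we extend $\Phi^{-1}$ to $\R^M$ with the same norm. Composition with $\Phi$ gives a projection onto $V$. So $\lambda(V)\leq\|\Phi\|_\infty\|\Phi^{-1}\|_\infty\in N:N$.

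Assume \ref{m4}. Let $x(b)$ be the vector which $G$ assigns to the right-hand side of \eqref{test}, and put $\Pi b=Lx(b)$. Both are linear in $b$. If $\|b\|_\infty\in N$, the system is satisfied by $x=0$. Hence $x(b)\in X$ and $\|\Pi b-b\|_\infty\in N$. By scaling, $\Pi$ maps all of $\R^M$ into $V$, and by Lemma \ref{lemnorm} we have $\|\Pi\|_\infty\in N:N$. If $b\in V$, the system is consistent for all multiples of $b$, so $\R\|\Pi b-b\|_\infty\subseteq N$. As $N\neq\R$, this forces $\Pi b=b$. So $\Pi$ is a projection onto $V$, and again $\lambda(V)\in N:N$.

If $\pw(\Gamma)$ is limited, Part \ref{m1} holds. Assume it is unlimited. By Transfer the constant $a$ of Proposition \ref{propreal} may be taken standard. Let $g$ be the largest power of $2$ with $g^{a+1}\leq\pw(\Gamma)$. Then $g\geq4$. By Proposition \ref{propreal} and the above, $\sqrt g/2\in N:N$. This set is a convex ring and $a$ is standard, so it contains $(2g)^{a+1}$, and hence the smaller number $\pw(\Gamma)$.
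\end{proof}

\section{On systems with two types of neutrices}\label{sectwo}

In standard size the neutrices at the right-hand side may be arbitrary \cite{TB}. We show that in unlimited size the combination of $\oslash$ and $\pounds$ can already destroy the closed form, with one unknown at each vertex of a path.

\begin{theorem}\label{twotypes}
Let $n$ be unlimited and $x_0=0$. The solution $\xi\subseteq\R^n$ of the system
\[
x_i\in\oslash,\qquad x_i-x_{i-1}\in\pounds/n\qquad(1\leq i\leq n)
\]
has no closed form.
\end{theorem}
\begin{proof}
Identify $x$ with the piecewise linear function on $[0,1]$ taking the value $x_i$ at $i/n$, and let $\Lip(x)$ be its Lipschitz constant. This is a norm, $\|x\|_\infty\leq\Lip(x)$, and
\[
\xi=\{x\mid\Lip(x)\in\pounds,\ \|x\|_\infty\in\oslash\}.
\]
Suppose $\xi=\bigoplus_lC_lg_l$. Every vector lies in $\xi$ after multiplication by a suitable non-zero scalar, so the $g_l$ form a basis of $\R^n$. We normalize by $\Lip(g_l)=1$, and number the vectors so that $\|g_l\|_\infty$ is non-increasing. By \eqref{Cl} we have $C_l=\pounds$ if $\|g_l\|_\infty$ is infinitesimal, and $C_l=\oslash$ otherwise.

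Let $\Phi t=\sum_lt_lg_l$, with the maximum norm on $t$ and the norm $\Lip$ on $\Phi t$. If $\|t\|_\infty$ is infinitesimal, then $\Phi t\in\xi$. If $\Lip(x)$ is infinitesimal, then $x\in\xi$. So both $\Phi$ and $\Phi^{-1}$ map vectors of infinitesimal norm to vectors of limited norm. Therefore their norms are bounded by a standard number $K$.

Put $\gamma(s)=(g_1(s),\dots,g_n(s),0,0,\dots)\in\ell_1$. Applying $\Phi$ to vectors of signs, we obtain
\begin{equation}\label{lip}
\|\gamma(s)-\gamma(s')\|_1\leq K|s-s'|.
\end{equation}
Let $s$ and $s\pm h$ be grid points, with $h>0$. The function $r\mapsto|r-s|-s$ vanishes at $0$ and has Lipschitz constant $1$, so it equals $\Phi t$ with $\|t\|_\infty\leq K$. Its second difference at $s$ with step $h$ is $2h$. Hence
\begin{equation}\label{second}
\|\gamma(s+h)-2\gamma(s)+\gamma(s-h)\|_1\geq2h/K.
\end{equation}

Summing \eqref{lip} over the intervals of the grid shows that the total variations of the $g_l$ add up to at most $K$. So $\|g_l\|_\infty\leq K/l$, and $C_l=\pounds$ for all unlimited $l$. If $q$ is unlimited, every sum $\sum_{l>q}\pm g_l$ therefore belongs to $\xi$. It follows that $\sum_{l>q}|g_l(s)|$ is infinitesimal for every $s$.

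An element of $\ell_1$ of limited norm, whose tails beyond all unlimited indices are infinitesimal, is infinitely close to a standard element. So by Standardization there is a standard map $\varphi\colon[0,1]\to\ell_1$ with $\varphi(s)\simeq\gamma(s)$ for all standard $s$. It satisfies \eqref{lip} for standard arguments. Approximating by grid points, we see that it also satisfies \eqref{second} for standard arguments. By Transfer it satisfies both for all arguments in their range.

But $\ell_1$ has the Radon-Nikod\'ym property, so a Lipschitz curve in $\ell_1$ is differentiable almost everywhere \cite[Chapter 5]{BL}. At an interior point of differentiability the second difference of $\varphi$ is $o(h)$. This contradicts \eqref{second}.
\end{proof}

\end{document}
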